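# The Price of Secure Aggregation: Optimal Rates for Removing the Variance Due to Partial Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Server-side methods such as `FedVARP` remove the error caused by partial client participation in federated learning (FL), but they read each client's update. Under secure aggregation, the server sees only the average update of a round. We determine the optimal round complexity of smooth non-convex FL in this setting, for stateless clients that return stochastic gradients.

Let $M$ of $N$ clients participate in each round, and let $\kappa$ be the iteration complexity of exact gradient descent. If the server learns who participated, the participation error can still be removed, at a cost of $\tilde\Theta(N+\kappa N^{2/3}/M^{1/3})$ rounds. A simple algorithm, `SumFedVARP`, attains this bound. The matching lower bound holds for all randomized servers with unlimited memory. Thus the factor $N^{2/3}$ familiar from SAGA is unavoidable, and the speedup from larger cohorts is only $M^{1/3}$.

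If the participants are hidden too, `FedAvg` is optimal up to logarithms once $M$ is polylogarithmic. If they are known and evaluate two models per round, the optimal cost falls to $\tilde\Theta(N+\kappa\sqrt{N/M})$.

## 1 Introduction

In cross-device FL, only a small random cohort of clients is available in each round. Because clients hold different data, the cohort's average gradient is a noisy estimate of the global gradient. Jhunjhunwala et al. (2022) showed that this *partial participation error* dominates the convergence bound of `FedAvg`. Their algorithm `FedVARP` removes it by storing every client's latest update at the server. The clients keep no state and do no extra work.

This solution conflicts with another feature of FL systems. Secure aggregation (Bonawitz et al., 2017) reveals only the sum of a cohort's updates, so the server has no individual updates to store. This raises a basic question: *what must the server observe in order to remove partial participation error, and what is the best rate it can then achieve?*

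Existing lower bounds for finite sums do not answer it. They allow the algorithm to query individual components, and they stop at a factor $\sqrt N$, which is tight in that model (Fang et al., 2018; Peng et al., 2026).

**Contributions.**

- We give `SumFedVARP`, which removes partial participation error using only the average update and the list of participants (Section 3).
- We prove that the better of `FedAvg` and `SumFedVARP` is minimax optimal, jointly in all problem parameters (Section 4.1). For $M\gtrsim\log N$, the bounds agree up to absolute constants, apart from one logarithm in a start-up term. This is the main result.
- We show that without the list of participants, no server can substantially improve on `FedAvg`. This holds even when all clients have the same Hessian and each participates many times (Section 4.2).
- We determine how much is gained by sending two models per round (Section 4.3).

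## 2 Problem Setup

Write $[m]=\{1,\dots,m\}$. The letters $c$ and $C$ denote small and large positive absolute constants, which may change between occurrences. The objective is
$$f(\mathbf w)=\frac1N\sum_{i=1}^N f_i(\mathbf w),\qquad \mathbf w\in\mathbb R^d,\qquad f(\mathbf 0)-\inf f\le\Gamma .$$
We use the three assumptions of Jhunjhunwala et al. (2022).

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Local variance).** Each call to the oracle of client $i$ uses fresh randomness and returns an unbiased estimate of $\nabla f_i(\mathbf w)$ with variance at most $\sigma^2$.

**Assumption 3 (Global variance).** $\|\nabla f_i(\mathbf w)-\nabla f(\mathbf w)\|\le\sigma_g$ for all $i$ and $\mathbf w$.

Throughout, $M\le N/2$. Round $t$ of the **aggregate protocol** has four steps.

1. The server chooses a model $\mathbf w^{(t)}$.
2. A cohort $\mathcal S^{(t)}$ is drawn uniformly from the $M$-subsets of $[N]$, independently of the past.
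3. Each $i\in\mathcal S^{(t)}$ computes the mean $\Delta_i^{(t)}$ of $\tau$ stochastic gradients at $\mathbf w^{(t)}$.
4. The server receives the *roster* $\mathcal S^{(t)}$ and the average $\bar\Delta^{(t)}=\frac1M\sum_{i\in\mathcal S^{(t)}}\Delta_i^{(t)}$.

Step 3 is the `LocalSGD` update of `FedAvg` when $\tau=1$. For general $\tau$, it corresponds to a vanishing client learning rate.

A server may use any measurable randomized rule to choose its models and its output $\hat{\mathbf w}$. Let $T^*(\epsilon)$ be the least number of rounds in which, in every dimension, some server guarantees $\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\le\epsilon^2$ on all instances. Put
$$\kappa=L\Gamma/\epsilon^2 .$$
We assume that $\kappa$ exceeds a sufficiently large absolute constant.

### 2.1 The FedAvg Baseline

`FedAvg` steps along $-\bar\Delta^{(t)}$ and ignores the roster. By the standard analysis of SGD (Ghadimi and Lan, 2013; see also Jhunjhunwala et al., 2022, Theorem 1), it needs
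$$\mathcal O\Big(\kappa+\underbrace{\frac{\kappa\sigma^2}{M\tau\epsilon^2}}_{\text{stochastic gradients}}+\underbrace{\frac{\kappa\sigma_g^2}{M\epsilon^2}}_{\text{partial participation}}\Big)\tag{1}$$
rounds. The last term grows like $\epsilon^{-4}$ even when local gradients are exact.

## 3 The SumFedVARP Algorithm and its Convergence Analysis

### 3.1 Proposed SumFedVARP Algorithm

The server keeps a state $\mathbf y_i$ for each client. It predicts the cohort's average from these states, and then adds the prediction error to the state of every participant.

> **Algorithm 1: `SumFedVARP`**
>
> Set $\mathbf w=\mathbf 0$ and $\mathbf y_i=\mathbf 0$ for all $i$. A round with learning rate $\eta$ consists of:
>
> 1. Broadcast $\mathbf w$, and receive $\mathcal S$ and $\bar\Delta$.
> 2. Set $\mathbf e=\bar\Delta-\frac1M\sum_{i\in\mathcal S}\mathbf y_i$ and $\mathbf v=\mathbf e+\frac1N\sum_{j=1}^N\mathbf y_j$.
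> 3. Update $\mathbf w\leftarrow\mathbf w-\eta\mathbf v$, and $\mathbf y_i\leftarrow\mathbf y_i+\mathbf e$ for $i\in\mathcal S$.
>
> **Warm-up.** Run $T_0$ rounds with learning rate $0$. Then subtract $\frac1N\sum_j\mathbf y_j$ from every state.
>
> **Training.** Run $T$ rounds with learning rate $\eta$. Output one of the broadcast models $\mathbf w^{(0)},\dots,\mathbf w^{(T-1)}$ uniformly at random.

**Comparison with FedVARP and JacSketch.** The direction $\mathbf v$ is the one used by `FedVARP`. Only the state update differs, and for $M=1$ both reduce to SAGA (Defazio et al., 2014). Our state update is a randomized Kaczmarz projection (Strohmer and Vershynin, 2009). Maintaining a gradient table by such projections is due to Gower et al. (2021), who analyze strongly convex problems.

**Comparison with SCAFFOLD.** `SCAFFOLD` (Karimireddy et al., 2020) also needs only sums at the server, but each client stores a control variate between rounds. Here the clients store nothing.

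### 3.2 Convergence Analysis of SumFedVARP

**Theorem 1 (Convergence of `SumFedVARP`).** Let Assumptions 1–3 hold, let $T\ge N$, and let $\eta\le M^{1/3}/(50LN^{2/3})$. Then
$$\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\le\frac{4\Gamma}{\eta T}+\frac{108\,\eta L\sigma^2}{M\tau}+e^{-T_0/(2N)}(\sigma_g^2+2L\Gamma).$$

Making each term at most $\epsilon^2/3$ gives the round complexity.

**Corollary 1.** `SumFedVARP` reaches accuracy $\epsilon$ in
$$\mathcal O\Big(\frac{\kappa\sigma^2}{M\tau\epsilon^2}+N\log\Big(\kappa+\frac{\sigma_g}{\epsilon}\Big)+\frac{\kappa N^{2/3}}{M^{1/3}}\Big)\ \text{ rounds.}$$

**Remark 1.** Compatibility with secure aggregation is not a privacy guarantee. The states approach the individual gradients, a form of multi-round leakage identified by Lam et al. (2021) and So et al. (2023).

## 4 Lower Bounds and Optimal Rates

### 4.1 The Optimal Rate under Secure Aggregation

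For suitable absolute constants $C_0$ and $c_0$, define
$$\gamma=\begin{cases}1/16,&M\ge C_0\log N,\\ c_0/\log^2N,&\text{otherwise.}\end{cases}$$

**Theorem 2 (Main lower bound).** Under Assumptions 1–3, for every $2\le M\le N/2$,
$$\boxed{\;T^*(\epsilon)\ge c\left(\kappa+\frac{\kappa\sigma^2}{M\tau\epsilon^2}+\gamma\min\left\{\frac{\kappa\sigma_g^2}{M\epsilon^2},\ N+\frac{\kappa N^{2/3}}{M^{1/3}}\right\}\right).}$$

The first entry of the minimum is attained by (1), and the second by Corollary 1.

**Remark 2.** Suppose $M\ge C_0\log N$. No server improves the order of (1) within the first $cN$ rounds, although a typical client has participated about $cM$ times by then. At higher accuracy, variance reduction helps, but its speedup in the cohort size is only $M^{1/3}$.

**Remark 3.** With individual updates and exact gradients, the leading term in the bound for `FedVARP` is $\kappa\max\{1,N/M^{3/2}\}$. At $M=N/2$ this is $\mathcal O(\kappa)$. For large $\sigma_g/\epsilon$, Theorem 2 instead requires $\Omega(N^{1/3}\kappa)$ rounds. Secure aggregation therefore has a polynomial cost even when half of the clients participate in every round.

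**Idea of the proof.** Normalize $L$ and $\epsilon$ to constants. We build an objective whose stationary points can be found only by reading about $\kappa$ secrets from a lookup table. Every lookup passes through the same coordinates, so one vector of client heterogeneity can mask many secrets.

We place the secrets in blocks of $k$, with distance about $k$ between blocks. Smoothness then allows each block its own independent heterogeneity, of size $k$. Reading one secret by averaging costs $k^2/M$ rounds. Learning and cancelling a block's heterogeneity costs $N$ rounds, because each round supplies one linear equation in $N$ unknown vectors. The two costs per block balance when $k^3/M=N$, which gives $N^{2/3}/M^{1/3}$ rounds per secret.

### 4.2 Hidden Rosters

Define $T^*_{\rm hid}$ like $T^*$, for a server that receives only $\bar\Delta^{(t)}$.

**Theorem 3 (`FedAvg` is optimal without the roster).** Let $\sigma>0$ and $\Lambda=\log(N+\tau+\kappa+\sigma_g/\epsilon+\sigma_g/\sigma)$. If $C\Lambda^3\le M\le N/2$, then
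$$T^*_{\rm hid}(\epsilon)\ge c\Big(\kappa+\frac{\kappa\sigma^2}{M\tau\epsilon^2}+\frac{\kappa\sigma_g^2}{\Lambda^2M\epsilon^2}\Big).$$
This holds even if every $f_i-f$ is a linear function known to the server.

The local noise enters $\Lambda$ only logarithmically, so it may be very small. The bound also applies when the number of rounds is far larger than $N$.

### 4.3 Two Models per Round

Define $T^*_{\rm two}$ like $T^*$, for a server that chooses two models in each round. The same cohort evaluates both, and the server receives the roster and both averages.

**Theorem 4 (The value of a second model).** Let $\sigma=0$, $\sigma_g^2\ge NM\epsilon^2$ and $2\le M\le N/2$. Then
$$c\gamma\Big(N+\kappa\sqrt{N/M}\Big)\le T^*_{\rm two}(\epsilon)\le C\Big(N+\kappa\sqrt{N/M}\Big)\log\Big(\kappa+\frac{\sigma_g}\epsilon\Big).$$

Doubling the work in a round thus reduces the leading term by a factor $(NM)^{1/6}$, up to logarithms.

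## 5 Related Work

**Variance reduction.** Reddi et al. (2016) proved the factor $N^{2/3}$ for non-convex SAGA. Recursive estimators (Nguyen et al., 2017; Fang et al., 2018) improve it to $\sqrt N$. Peng et al. (2026) prove a matching $\Omega(N+\sqrt N\kappa)$ bound for individually smooth components. Server-side tables in FL appear in `MIFA` (Gu et al., 2021) and `FedVARP`. These works all give the algorithm access to individual components.

**Restricted observations.** Arjevani et al. (2020) study convex finite sums in which gradients are observed individually but without their indices. They obtain linear convergence at a cost polynomial in $N$. Theorem 3 concerns the stronger restriction in which gradients are also summed.

**Lower-bound techniques.** Carmon et al. (2020) and Arjevani et al. (2023) established the deterministic and stochastic bounds behind the first two terms of Theorem 2. Our smooth selector adapts the smoothed progress indicators of the latter paper. Encoding discrete logic in stationarity conditions is in the spirit of Fearnley et al. (2021). Theorem 4 hides a weak mean among many components, as do Peng et al. (2026).

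Step 1 of our proof of Theorem 2 gives an $\epsilon^{-4}$ bound for gradient observations with additive Gaussian noise. This bears on a question of Arjevani et al. (2023) about using one query per smooth sample. We claim no priority for that special case.

## 6 Conclusion

Under secure aggregation, the roster is what allows a server to remove partial participation error. With it, the optimal overhead is $N^{2/3}/M^{1/3}$ for one model per round and $\sqrt{N/M}$ for two. Without it, and with one model per round, `FedAvg` is essentially optimal.

The lower bounds assume high dimension, uniformly random cohorts, and clients that return gradients at the broadcast models. They do not cover multi-step local training with a positive client learning rate, stateful clients, or cohorts chosen by the server.

## Appendix A. Notations and Basic Results

Let $\mathbf 1_{\mathcal S}\in\{0,1\}^N$ be the indicator vector of a uniform cohort.

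**(A1) Sampling.** The vector $\mathbf q=\mathbf 1_{\mathcal S}-\frac MN\mathbf 1$ has mean zero, and
$$\mathbb E\,\mathbf q\mathbf q^\top=\frac{M(N-M)}{N(N-1)}\Big(I-\frac{\mathbf 1\mathbf 1^\top}N\Big)\preceq\frac MN I .$$
Equivalently, the variance of a cohort mean is $\frac{N-M}{M(N-1)}$ times the population variance.

**(A2) Change of measure.** By data processing for the Kullback–Leibler divergence, any event $E$ satisfies
$$\mathbb P_1(E)\log\frac1{\mathbb P_0(E)}\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2 .$$

**(A3) Concentration.** If $\varphi:\mathbb R^N\to\mathbb R$ is convex and $1$-Lipschitz, then
$$\mathbb P\big(|\varphi(\mathbf 1_{\mathcal S})-\mathbb E\varphi(\mathbf 1_{\mathcal S})|\ge t\big)\le2e^{-ct^2}.$$
This is a form of Talagrand's inequality for random permutations (Adamczak et al., 2016).

**(A4) A spherical code.** There is a set $\mathcal C=\{\mathbf c_1,\mathbf c_2,\dots\}$ of at least $e^{D/8}$ unit vectors in $\mathbb R^D$ with pairwise distances greater than $1$. Indeed, the caps $\{\mathbf x:\langle\mathbf x,\mathbf c\rangle\ge1/2\}$ around a maximal such set cover the sphere, and each has measure at most $e^{-D/8}$. A closed ball of radius $1/2$ contains at most one codeword.

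## Appendix B. Convergence Proof for SumFedVARP (Theorem 1)

### B.1 Intermediate Lemma

**Lemma 1.** Condition on the history before a round, and fix vectors $\mathbf g_1,\dots,\mathbf g_N$. Let $\mathcal E$ and $\mathcal E^+$ be the values of $\frac1N\sum_i\|\mathbf g_i-\mathbf y_i\|^2$ before and after the round. With $\mathbf r=\bar\Delta-\frac1M\sum_{i\in\mathcal S}\mathbf g_i$,
$$\mathbb E\,\mathcal E^+\le\Big(1-\frac1{2N}\Big)\mathcal E+\frac MN\,\mathbb E\|\mathbf r\|^2 .$$

### B.2 Proof of Theorem 1

Put $s^2=\sigma^2/\tau$ and $G_i=\nabla f_i-\nabla f$. A variance is at most a second moment, so
$$\frac1N\sum_i\|G_i(\mathbf w)-G_i(\mathbf w')\|^2\le L^2\|\mathbf w-\mathbf w'\|^2 .$$
For the analysis, define a slowly moving reference point by $\tilde{\mathbf w}^{(0)}=\mathbf 0$ and
$$\tilde{\mathbf w}^{(t+1)}=\tilde{\mathbf w}^{(t)}+\tfrac1N(\mathbf w^{(t)}-\tilde{\mathbf w}^{(t)}).$$
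During training we track four quantities:
$$g_t=\mathbb E\|\nabla f(\mathbf w^{(t)})\|^2,\qquad V_t=\mathbb E\|\mathbf v^{(t)}-\nabla f(\mathbf w^{(t)})\|^2,$$
$$d_t=\mathbb E\|\mathbf w^{(t)}-\tilde{\mathbf w}^{(t)}\|^2,\qquad E_t=\frac1N\sum_i\mathbb E\|G_i(\tilde{\mathbf w}^{(t)})-\mathbf y_i^{(t)}\|^2 .$$
A bar denotes an average over $0\le t<T$.

**Warm-up.** Apply Lemma 1 with $\mathbf g_i=\nabla f_i(\mathbf 0)$, for which $M\,\mathbb E\|\mathbf r\|^2\le s^2$. The initial error is at most $\sigma_g^2+2L\Gamma$. Centering both the states and their targets cannot increase the error. Hence
$$E_0\le e^{-T_0/(2N)}(\sigma_g^2+2L\Gamma)+2s^2.\tag{2}$$

**The reference point.** The direction $\mathbf v^{(t)}$ is conditionally unbiased, and
$$\mathbf w^{(t+1)}-\tilde{\mathbf w}^{(t+1)}=(1-\tfrac1N)(\mathbf w^{(t)}-\tilde{\mathbf w}^{(t)})-\eta\mathbf v^{(t)}.$$
Separating the variance and using convexity gives $d_{t+1}\le(1-\frac1N)d_t+N\eta^2g_t+\eta^2V_t$. Since $d_0=0$,
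$$\bar d\le N^2\eta^2\bar g+N\eta^2\bar V.\tag{3}$$

**The states.** Apply Lemma 1 with $\mathbf g_i=G_i(\tilde{\mathbf w}^{(t)})$. Now $\mathbf r$ is the sum of $\nabla f(\mathbf w^{(t)})$, the cohort mean of $G_i(\mathbf w^{(t)})-G_i(\tilde{\mathbf w}^{(t)})$, and oracle noise. The last two terms are conditionally centered and uncorrelated, so
$$M\,\mathbb E\|\mathbf r\|^2\le Mg_t+L^2d_t+s^2 .$$
Moving the reference point changes the targets by at most $L^2d_t/N^2$ in mean square. Young's inequality, with weights $1+\frac1{4N}$ and $1+4N$, yields
$$E_{t+1}\le\Big(1-\frac1{4N}\Big)E_t+\frac5{4N}(Mg_t+s^2)+\frac{25}{4N}L^2d_t .$$
Summing and using $T\ge N$,
$$\bar E\le4E_0+5M\bar g+5s^2+25L^2\bar d.\tag{4}$$

**The variance.** By (A1), $MV_t\le2E_t+2L^2d_t+s^2$. Substitute (4) and then (3). The condition on $\eta$ gives $52L^2\eta^2N\le M/2$, so
$$\bar V\le\frac{16E_0+22s^2}M+\Big(20+\frac{104L^2\eta^2N^2}M\Big)\bar g .$$

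**Descent.** Smoothness gives $\bar g\le2\Gamma/(\eta T)+\eta L\bar V$. Moreover,
$$20\eta L+104(\eta L)^3N^2/M\le\tfrac12 .$$
Therefore $\bar g\le4\Gamma/(\eta T)+\eta L(32E_0+44s^2)/M$. Inserting (2) and using $32\eta L\le1$ proves the theorem. ∎

### B.3 Proof of the Intermediate Lemma

Let $\mathbf m$ be the cohort mean of $\mathbf g_i-\mathbf y_i$. Then $\mathbf e=\mathbf m+\mathbf r$, and expanding the squares gives
$$N\mathcal E^+=N\mathcal E-M\|\mathbf m\|^2+M\|\mathbf r\|^2 .$$
By (A1) and $M\le N/2$, we have $M\,\mathbb E\|\mathbf m\|^2\ge\mathcal E/2$. ∎

## Appendix C. Proof of the Main Lower Bound (Theorem 2)

### C.1 Construction and Intermediate Lemmas

Fix a server that uses $T$ rounds, and positive integers $B$ and $k$. There are $B$ *blocks*, each with $k$ *entries* $e=(b,j)$. Take $D\ge C\log(NBk(T+2))$. The code of (A4) then satisfies
$$|\mathcal C|\ge\max\{B,k\},\qquad (2T+1)/|\mathcal C|\le e^{-D/16}\le1/200 .$$
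Draw independent uniform secrets $\theta_e\in\mathcal C$ for the entries and $\vartheta_b\in\mathcal C$ for the blocks. The variables are $\mathbf x_e$, $\mathbf s_b$ and $\mathbf u$, each in $\mathbb R^D$. Write $\hat{\mathbf s}_b=\mathbf s_b/k$.

Fix the following smooth functions, with first and second derivatives bounded independently of $D$.

- $\chi:\mathbb R\to[0,1]$ has $\chi(0)=1$ and vanishes on $[1/2,\infty)$.
- $o:\mathbb R\to[0,1]$ vanishes on $(-\infty,1/8]$ and equals $1$ on $[1/4,\infty)$.
- $\omega:[0,\infty)\to\mathbb R$ is nondecreasing, is constant near $0$, vanishes on $[1/2,\infty)$, and has $\omega'\ge1$ on $[1/8,1/4]$.
- $\beta:\mathbb R^D\to[0,1]$ is radial, equals $1$ on the ball of radius $4$, and vanishes outside radius $5$.
- $\rho:\mathbb R^D\to\mathbb R^D$ is radial and $1$-Lipschitz, is the identity on the ball of radius $2$, and has $\|\rho\|\le3$.

The quantities $o_e=o(\|\mathbf x_e-\theta_e\|)$ and $o_b=o(\|\hat{\mathbf s}_b-\vartheta_b\|)$ indicate which entries and blocks are still *open*. Give block $b$ the address $\mathbf p_b=100k\,\mathbf c_b$, and give entry $(b,j)$ the address $\mathbf p_{bj}=\mathbf p_b+12\,\mathbf c_j$. The lookup table is
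$$Q(\mathbf u)=-\sum_e\beta(\mathbf u-\mathbf p_e)\langle\theta_e,\mathbf u-\mathbf p_e\rangle .$$
Its summands have disjoint supports, so $\|\nabla Q\|\le C_1$ for an absolute constant $C_1$.

The following map points to the first open entry of the first open block:
$$\Phi(\mathbf x,\mathbf s)=\sum_bo_b^2\,\chi\Big(\sum_{b'<b}o_{b'}^2\Big)\Big[\mathbf p_b+\sum_jo_{bj}^2\,\chi\Big(\sum_{l<j}o_{bl}^2\Big)\big(12\,\mathbf c_j+\rho(\mathbf x_{bj})\big)\Big].$$
Let $W(\mathbf x;\theta)=\frac12\|\mathbf x\|^2+K\omega(\|\mathbf x-\theta\|)$, $h(\mathbf x)=\sqrt{1+\|\mathbf x\|^2}$ and $A=2(C_1+1)$. The global objective is
$$F=\sum_eW(\mathbf x_e;\theta_e)+k\sum_b\Big[W(\hat{\mathbf s}_b;\vartheta_b)-\chi\Big(\frac1k\sum_jo_{bj}\Big)\langle\vartheta_b,\rho(\hat{\mathbf s}_b)\rangle\Big]+A\,h(\mathbf u-\Phi)+Q(\mathbf u).\tag{5}$$
We call the product involving $\chi$ in (5) the *gate* of block $b$. A point *hits* entry $e$ if $\|\mathbf x_e-\theta_e\|\le1/2$. It hits block $b$ if $\|\hat{\mathbf s}_b-\vartheta_b\|\le1/2$.

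**Lemma 2 (Geometry).** For a sufficiently large absolute constant $K$:

1. $F$ is $C$-smooth, and $F(\mathbf 0)-\inf F\le CBk$.
2. Every point with $\|\nabla F\|\le1/10$ hits every block.

The client objectives are $F_i=F+\nu_i(\mathbf u)$, where $\sum_i\nu_i=0$. The $\nu_i$ and any additive oracle noise are independent of the secrets.

Let $\mathbf z_{ib}\sim\mathcal N(0,I_D)$ be independent, and put $\zeta_{ib}=(\mathbf z_{ib}-\frac1N\sum_l\mathbf z_{lb})/\sqrt D$. We use a global and a local form of heterogeneity, with amplitude $a$:
$$\text{(G)}\quad B=1,\quad\nu_i=a\langle\zeta_{i1},\mathbf u\rangle;$$
$$\text{(L)}\quad a=k,\quad\nu_i=a\sum_b\beta\Big(\frac{\mathbf u-\mathbf p_b}{5k}\Big)\langle\zeta_{ib},\mathbf u-\mathbf p_b\rangle .$$
The summands in (L) have disjoint supports. The cutoff of block $b$ equals $1$ on the supports of all its table entries.

With probability at least $1-NBe^{-D/2}\ge0.99$, every $\|\zeta_{ib}\|$ is at most $4$. On this event, in both cases,
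$$\|\nabla\nu_i\|\le Ca,\qquad\|\nabla^2\nu_i\|\le C.\tag{6}$$

Call each broadcast model a *query*, and treat the output as a final unanswered query. A query in a round *visits* entry $e$ if $\|\mathbf u-\mathbf p_e\|\le5$. In case (L), it visits block $b$ if $\|\mathbf u-\mathbf p_b\|\le25k$. In the single-block instances with linear $\nu_i$, every round visits the block.

For an integer $n\ge1$, let $\mathcal H_e$ be the event that some query hits $e$ when there have been fewer than $n$ earlier visits to $e$ and fewer than $nk/4$ earlier visits to its block.

**Lemma 3 (Search).** Suppose $\mathbb P(\mathcal H_e)\le1/40$ for every $e$, and $T\le Bkn/40$. Then the output satisfies $\|\nabla F\|\le1/10$ with probability at most $1/4$.

To bound $\mathbb P(\mathcal H_e)$, we compare two modified experiments.

- In $\mathbb P_1$, delete the term $K\omega(\|\mathbf x_e-\theta_e\|)$ and replace $o_e$ by $1$.
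- In $\mathbb P_0$, also delete entry $e$ from $Q$.

The first modification changes no answer until a query hits $e$. Under the second, the queries are independent of $\theta_e$. Thus
$$\mathbb P(\mathcal H_e)=\mathbb P_1(\mathcal H_e),\qquad\mathbb P_0(\text{some query hits }e)\le e^{-D/16}.\tag{7}$$

**Lemma 4 (Fresh cohorts).** Let $2\le M\le N/2$, and draw $m=\lfloor\gamma N\rfloor$ independent cohorts. With probability at least $0.99$, every $r\le m$ satisfies
$$\operatorname{dist}^2\big(\mathbf 1_{\mathcal S_r},\operatorname{span}\{\mathbf 1,\mathbf 1_{\mathcal S_1},\dots,\mathbf 1_{\mathcal S_{r-1}}\}\big)\ge\gamma M.\tag{8}$$

**Lemma 5 (Hiding).** There is an absolute constant $c_1\in(0,1]$ with the following property. In case (G) or (L) with exact gradients, if $1\le n\le c_1\gamma a^2/M$ and $nk\le\gamma N$, then $\mathbb P(\mathcal H_e)\le1/40$ for every $e$.

### C.2 Proof of Theorem 2

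**Scaling.** Let $C_2$ be the smoothness bound for $F_i$ given by Lemma 2 and (6). Put $\lambda=20\epsilon$ and
$$f_i(\mathbf w)=\frac{C_2\lambda^2}LF_i\Big(\frac{L\mathbf w}{C_2\lambda}\Big).$$
This makes $f_i$ $L$-smooth and multiplies gradients by $\lambda$. On the event (6), the gap condition and Assumption 3 hold whenever
$$Bk\le\kappa':=c\kappa,\qquad a\le a_{\max}:=c\sigma_g/\epsilon .$$
Suppose Lemma 3 applies. With probability at least $0.74$, the instance is admissible and $\|\nabla f(\hat{\mathbf w})\|>2\epsilon$. Some fixed admissible instance therefore has $\mathbb E\|\nabla f(\hat{\mathbf w})\|^2>\epsilon^2$. It follows that $T^*>Bkn/40$. We use three choices of parameters.

**Step 1: the first two terms.** Take $B=1$, $k=\lfloor\kappa'\rfloor$ and $\nu_i=0$. Put $\hat\sigma=\sigma/\lambda$, and let each oracle call add $\mathcal N(0,\hat\sigma^2I_D/D)$ noise to the $\mathbf u$-gradient. Set $n=1+\lfloor c\hat\sigma^2/(M\tau)\rfloor$.

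Stop $\mathbb P_1$ and $\mathbb P_0$ before the $n$-th visit to $e$ is answered. Only the earlier visits to $e$ contribute to their divergence, and each contributes at most $C_1^2M\tau D/(2\hat\sigma^2)$. The total is at most $D/3200$, and it is zero if $n=1$. By (A2) and (7), $\mathbb P(\mathcal H_e)\le1/40$. Hence
$$T^*\ge c\kappa\Big(1+\frac{\sigma^2}{M\tau\epsilon^2}\Big).\tag{9}$$

**Step 2: the start-up cost.** Use (G) with $k=\lfloor\kappa'\rfloor$, $a=a_{\max}$ and $n=\lfloor\gamma\min\{c_1a^2/M,\,N/k\}\rfloor$. If $n\ge1$, Lemmas 3 and 5 give
$$T^*\ge c\gamma\min\Big\{\frac{\kappa\sigma_g^2}{M\epsilon^2},\,N\Big\}.\tag{10}$$
If $n=0$, the right side is $\mathcal O(\kappa)$, and (10) follows from (9).

**Step 3: the recurring cost.** Use (L) with
$$k=a=\big\lfloor\min\{a_{\max},(NM)^{1/3}\}\big\rfloor,\qquad n=\lfloor c_1\gamma k^2/M\rfloor,\qquad B=\lfloor\kappa'/k\rfloor .$$
Then $nk\le\gamma N$. If all three integers are positive, Lemmas 3 and 5 give
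$$T^*\ge c\gamma\kappa\min\Big\{\frac{\sigma_g^2}{M\epsilon^2},\,\frac{N^{2/3}}{M^{1/3}}\Big\}.\tag{11}$$
If $k=0$ or $n=0$, then (11) follows from (9). If $B=0$, then $\kappa k^2/M\le Ck^3/M\le CN$, and (11) follows from (10).

Finally, $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$ for nonnegative numbers. Averaging (9), (10) and (11) proves the theorem. ∎

### C.3 Proofs of the Intermediate Lemmas

**Proof of Lemma 2.**

*The selector.* Consider a sum
$$\sum_jo_j^2\chi(S_j)\mathbf b_j,\qquad S_j=\sum_{l<j}o_l^2,$$
where the $o_j$ depend on separate groups of variables. Suppose each $\mathbf b_j$ and its first two derivatives are bounded by $C$.

Differentiate along a unit direction whose $j$-th group has norm $t_j$. Then $|o_j'|\le Ct_j$ and $|o_j''|\le Ct_j^2$. Only indices with $S_j\le1/2$ contribute. They form an initial interval $J$ with $\sum_{j\in J}o_j^2\le3/2$. By Cauchy–Schwarz, $|S_j'|$ and $|S_j''|$ are at most $C$ on $J$.

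The $j$-th summand and its first two derivatives are therefore bounded by $C(o_j+t_j)^2$. Summing over $J$ gives an absolute constant.

Apply this bound first to the inner sums of $\Phi$, and then to the outer sum with those inner sums as coefficients. The remaining part of $\Phi$ is $k$ times a selector in the variable $\mathbf s/k$, with coefficients $100\,\mathbf c_b$. Thus $\|\Phi\|\le Ck$, and the first two derivatives of $\Phi$ are bounded by $C$.

*Smoothness and gap.* Along a unit direction, $\frac1k\sum_jo_{bj}$ has first derivative $\mathcal O(k^{-1/2})$ and second derivative $\mathcal O(k^{-1})$. So $k$ times a gate has bounded Hessian, and different gates use disjoint variables. The other terms of (5) have bounded Hessians, by the selector bound and the disjoint supports in $Q$. Also, $F(\mathbf 0)\le Ck$ and $F\ge-CBk$. This proves part 1.

*Excluding intermediate states.* Consider the partial gradient with respect to one $\mathbf x_e$ or one $\mathbf s_b$. The gate and $Ah(\mathbf u-\Phi)$ contribute at most a constant that does not depend on $K$.

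If $\|\mathbf x_e-\theta_e\|\in[1/8,1/4]$, then $W$ contributes a vector of norm at least $K-2$. The same is true if $\|\hat{\mathbf s}_b-\vartheta_b\|\in[1/8,1/4]$. Choose $K$ large enough that both situations are impossible when $\|\nabla F\|\le1/10$. At such a point, every $o_e$ and $o_b$ is locally constant and equals $0$ or $1$.

*Excluding open blocks.* Write $J_\rho$ for the Jacobian of $\rho$. For a unit vector $\theta$, if $\|\mathbf x-\theta\|>1/4$ and $\|\mathbf g-\theta\|\le1/10$, then
$$\|\nabla W(\mathbf x;\theta)-J_\rho(\mathbf x)^\top\mathbf g\|>1/10.\tag{12}$$
Indeed, for $\|\mathbf x\|\le2$ this vector equals $t(\mathbf x-\theta)+(\theta-\mathbf g)$ with $t\ge1$. For $\|\mathbf x\|>2$, the $\omega$ term vanishes and the norm is at least $2-1.1$.

Suppose $\|\nabla F\|\le1/10$, and let $b$ be the first open block. If it has no open entry, then
$$\nabla_{\mathbf s_b}F=\nabla W(\hat{\mathbf s}_b;\vartheta_b)-J_\rho(\hat{\mathbf s}_b)^\top\vartheta_b,$$
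which contradicts (12).

Otherwise, let $e$ be its first open entry. Locally, $\Phi=\mathbf p_e+\rho(\mathbf x_e)$. Put $\mathbf g=A\nabla h(\mathbf u-\Phi)$, so that
$$\|\mathbf g+\nabla Q(\mathbf u)\|=\|\nabla_{\mathbf u}F\|\le1/10 .$$
The choice of $A$ gives $\|\nabla h(\mathbf u-\Phi)\|\le1/2$, and hence $\|\mathbf u-\Phi\|<1$. So $\|\mathbf u-\mathbf p_e\|<4$ and $\nabla Q(\mathbf u)=-\theta_e$. It follows that $\|\mathbf g-\theta_e\|\le1/10$. But
$$\nabla_{\mathbf x_e}F=\nabla W(\mathbf x_e;\theta_e)-J_\rho(\mathbf x_e)^\top\mathbf g,$$
which again contradicts (12). Thus no block is open, and every block is hit. ∎

**Proof of Lemma 3.** A round visits at most one block. By Markov's inequality, some block $b$ has probability at most $4T/(Bnk)\le1/10$ of receiving $nk/4$ or more visits.

Suppose this block receives fewer visits. Then fewer than $k/4$ of its entries are visited at least $n$ times. If some query hits more than $k/2$ of its entries, more than $k/4$ of the events $\mathcal H_{bj}$ must occur. This has probability at most $1/10$, again by Markov's inequality.

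At a query that hits at most $k/2$ entries of $b$, the gate of $b$ and its gradient vanish. If the query also misses $b$, its answer is unchanged when we delete that gate, delete the $\omega$ term of $b$, and set $o_b=1$. The modified instance does not involve $\vartheta_b$. So the probability that $b$ is hit, while no query hits more than $k/2$ of its entries, is at most $(T+1)/|\mathcal C|\le1/20$.

Block $b$ is therefore hit with probability at most $1/4$. Apply Lemma 2. ∎

**Proof of Lemma 4.**

*Case $M\ge C_0\log N$.* Condition on the earlier cohorts. The span in (8) contains $\mathbf 1$ and has dimension at most $N/2$. By (A1), the expected squared distance is at least $M/4$.

Distance to a subspace is convex and $1$-Lipschitz. By (A3), it has bounded variance, and it falls below $\sqrt M/4$ with probability at most $2e^{-cM}$. A union bound proves the claim when $C_0$ is large.

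*Case $2\le M<C_0\log N$.* Choose $c_0$ small enough that $m\le N/(100M^2)$. We may assume $m\ge1$, so $N\ge400$. Consider the bipartite incidence graph between clients and cohorts.

The expected number of cycles through exactly $l\ge2$ cohorts is at most $m^lN^l(M/N)^{2l}\le100^{-l}$. Two cohorts intersect with probability at most $M^2/N$. With $\ell=\lceil\log N\rceil$, counting spanning trees bounds the expected number of connected sets of $\ell$ cohorts by
$$\binom m\ell\ell^{\ell-2}(M^2/N)^{\ell-1}\le N(e/100)^\ell .$$
Thus, with probability at least $0.99$, the graph is a forest and each component contains fewer than $\ell$ cohorts.

On this event, fix $r$ and a client $i\in\mathcal S_r$. Delete cohorts $r,\dots,m$, and root the component of $i$ at $i$. By acyclicity, this component contains no other member of $\mathcal S_r$.

Define $\psi\in\mathbb R^N$ by setting $\psi_i=1$ and moving down the tree. Whenever the parent client of a cohort has a nonzero value, give one child client the opposite value. Such a child exists because $M\ge2$. All other values are zero, so at most $\ell$ entries are nonzero.

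At least $N/2$ clients belong to none of the $m$ cohorts. Spread $-\sum_j\psi_j$ evenly over them. The resulting vector is orthogonal to the span in (8), has inner product $1$ with $\mathbf 1_{\mathcal S_r}$, and has squared norm at most $\ell+2\ell^2/N\le2\ell$. The squared distance is therefore at least $1/(2\ell)$. This is at least $\gamma M$ when $c_0$ is small. ∎

**Proof of Lemma 5.** Fix $e=(b,j)$. In both $\mathbb P_1$ and $\mathbb P_0$, record all secrets, the server's random seed, the Gaussian vectors of the other blocks, and the cohorts.

Let $Z\in\mathbb R^{N\times D}$ have rows $\mathbf z_{ib}$, and put $\alpha=a/(M\sqrt D)$. At the $r$-th visit to block $b$, let $\mathbf q_r=\mathbf 1_{\mathcal S_r}-\frac MN\mathbf 1$, and also record
$$Y_r=\nabla Q(\mathbf u_r)+\alpha Z^\top\mathbf q_r .$$
Here $Q$ is the table of the experiment in question. The record determines every answer, by the same rule in both experiments. In case (L), this uses the fact that $\nabla Q=0$ wherever a visit lies outside the region in which the block's cutoff equals $1$.

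Stop before answering the first of the following:

- the $n$-th visit to $e$;
- the $\lceil nk/4\rceil$-th visit to $b$;
- a visit to $b$ whose cohort violates (8) relative to the earlier visits to $b$.

Queries are chosen before cohorts are drawn, so the cohorts at successive visits are independent and uniform. At most $\lfloor\gamma N\rfloor$ visits are answered. By Lemma 4, the third rule stops the process ahead of the other two with probability at most $0.01$.

Let $\delta_r$ be the gradient at $\mathbf u_r$ of the table summand for $e$. It is determined before $\mathcal S_r$ is drawn. Over the visits allowed by the first two rules,
$$\sum_r\|\delta_r\|^2\le C_1^2n .$$
Let $X_r\in\mathbb R^{N\times D}$ be the matrix of least Frobenius norm satisfying $X_r^\top\mathbf q_l=\delta_l$ for all $l\le r$, with $X_0=0$. Keep it constant after stopping. Let $\varrho_r$ be the distance of $\mathbf q_r$ from the span of $\mathbf q_1,\dots,\mathbf q_{r-1}$. This is the distance in (8). Gram–Schmidt orthogonalization gives
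$$\|X_r\|_F^2=\|X_{r-1}\|_F^2+\frac{\|\delta_r-X_{r-1}^\top\mathbf q_r\|^2}{\varrho_r^2}.\tag{13}$$

Given the past record, $Z$ is a standard Gaussian matrix conditioned on the values of $Z^\top\mathbf q_l$ for $l<r$. For the same record, the values of $\alpha Z^\top\mathbf q_l$ under $\mathbb P_0$ exceed those under $\mathbb P_1$ by $\delta_l$.

Given also $\mathcal S_r$, the vector $Y_r$ is therefore Gaussian with covariance $\alpha^2\varrho_r^2I_D$ in both experiments. Its two means differ by $\delta_r-X_{r-1}^\top\mathbf q_r$. The chain rule and (13) show that the stopped records satisfy
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=\frac{\mathbb E_1\|X_{\rm final}\|_F^2}{2\alpha^2}.$$

At an answered visit, $\varrho_r^2\ge\gamma M$. Use this in (13), drop the indicator that the cohort satisfies (8), and apply (A1). Setting $\delta_r=0$ for visits that are not reached or that the first two rules exclude, we obtain
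$$\mathbb E_1\|X_r\|_F^2\le\Big(1+\frac1{\gamma N}\Big)\mathbb E_1\|X_{r-1}\|_F^2+\frac{\mathbb E_1\|\delta_r\|^2}{\gamma M}.$$
Over at most $\gamma N$ visits, the accumulated growth factor is less than $3$. Hence
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{3C_1^2\,nMD}{2\gamma a^2}\le\frac D{3200}$$
when $c_1$ is small. By (A2) and (7), a hit of $e$ by the stopping time has $\mathbb P_1$-probability at most $0.01$. Adding the probability of the third stopping rule gives $\mathbb P(\mathcal H_e)\le0.02$. ∎

## Appendix D. Lower Bound for Hidden Rosters (Theorem 3)

The first two terms follow from (9). For the last term, use (5) with
$$B=1,\qquad k=\lfloor\kappa'\rfloor,\qquad a=\sigma_g/\lambda,\qquad D=\lceil C\Lambda\rceil,\qquad n=1+\lfloor ca^2/(MD^2)\rfloor .$$
This $D$ is large enough for every $T\le kn/40$. By Lemma 3 and the scaling in Appendix C.2, it suffices to prove $\mathbb P(\mathcal H_e)\le1/40$.

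**The clients.** Arrange the clients in pairs. To each type $(j,l)\in[D]^2$, assign at least $N/(4D^2)$ pairs. The two members of such a pair have $\nu_i(\mathbf u)=\pm a2^{-l}u_j$. Any remaining clients have $\nu_i=0$.

Each oracle call adds independent uniform noise on $[-\tau a2^{-D},\tau a2^{-D}]$ to every coordinate of the $\mathbf u$-gradient. The total variance is at most $D\tau^2a^24^{-D}\le(\sigma/\lambda)^2$. The scaled instance is therefore admissible.

**Split pairs.** Call a pair *split* if exactly one of its members participates. If clients participated independently with probability $M/N$, the number of split pairs of a given type would be binomial with mean at least $M/(4D^2)$. Such a sample has size exactly $M$ with probability at least $1/(N+1)$.

Put $q=\lfloor M/(8D^2)\rfloor\ge3$. By Chernoff's bound, the probability that some type has fewer than $q$ split pairs in some round is at most
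$$T(N+1)D^2e^{-M/(32D^2)}\le0.01 .$$
Condition on the number of participants from each pair in every round, and assume this failure does not occur. The signs contributed by split pairs are then independent and fair.

**The aggregate noise.** For independent fair signs $\xi_l$ and an independent $U$ uniform on $[-2^{-D},2^{-D}]$, the variable $\sum_{l=1}^D2^{-l}\xi_l+U$ is uniform on $[-1,1]$.

For each coordinate, use $q$ split pairs of every level and the first oracle call of $q$ participants. The noise in that coordinate of $M\bar\Delta$ is then $a$ times a sum of $q$ independent uniforms on $[-1,1]$, plus an independent remainder. These sums are independent across coordinates and rounds. Condition on the remainders as well.

A sum of three uniforms has finite Fisher information $I$. Stam's inequality (1959) states that $1/I(X+Y)\ge1/I(X)+1/I(Y)$ for independent variables. So the density $p$ of a sum of $q$ uniforms has $I\le C/q$. By Cauchy–Schwarz,
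$$\int\big(\sqrt{p(x-t)}-\sqrt{p(x)}\big)^2dx\le t^2I/4 .$$

**Comparison.** At a visit to $e$, the laws of $M\bar\Delta$ under $\mathbb P_1$ and $\mathbb P_0$ differ by a shift of norm at most $MC_1$. Their Hellinger affinity is thus at least $1-CMD^2/a^2$. In all other rounds, the conditional laws agree.

Stop before the $n$-th visit to $e$ is answered. Backward induction over the rounds shows that the stopped transcripts have affinity at least $1-(n-1)CMD^2/a^2$. Total variation distance is at most $\sqrt{2(1-\text{affinity})}$, which is at most $0.01$ by the choice of $n$. Together with (7), this gives
$$\mathbb P(\mathcal H_e)\le0.01+0.01+e^{-D/16}\le1/40 .\qquad∎$$

## Appendix E. Two Models per Round (Theorem 4)

**Upper bound.** We combine the warm-up of Algorithm 1 with the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018). Put $\eta=\sqrt{M/N}/(2L)$, and run $\lceil4\Gamma/(\eta N\epsilon^2)\rceil$ epochs.

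At the start of an epoch, reset the states to zero and run $CN\log(\kappa+\sigma_g/\epsilon)$ rounds with learning rate $0$ at the current model. Set $\mathbf g=\frac1N\sum_i\mathbf y_i$. Then take $N$ steps, each using one round:
$$\mathbf w^+=\mathbf w-\eta\mathbf g,\qquad\mathbf g^+=\mathbf g+\frac1M\sum_{i\in\mathcal S}\big(\nabla f_i(\mathbf w^+)-\nabla f_i(\mathbf w)\big).$$

Suppose the expected objective gap at the start of the epoch is at most $2\Gamma$. By Lemma 1, the initial estimate has mean squared error at most $\epsilon^2/2$. Later errors have martingale increments, so within the epoch
$$\mathbb E\|\mathbf g_t-\nabla f(\mathbf w_t)\|^2\le\frac{\epsilon^2}2+\frac{L^2\eta^2}M\sum_{l<t}\mathbb E\|\mathbf g_l\|^2 .$$
Smoothness gives
$$f(\mathbf w^+)\le f(\mathbf w)-\frac\eta2\|\nabla f(\mathbf w)\|^2-\frac\eta4\|\mathbf g\|^2+\frac\eta2\|\mathbf g-\nabla f(\mathbf w)\|^2 .$$
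Since $NL^2\eta^2/M=1/4$, the epoch changes $\mathbb Ef$ by at most
$$\frac{\eta N\epsilon^2}4-\frac\eta2\sum_t\mathbb E\|\nabla f(\mathbf w_t)\|^2 .$$
By induction, the expected gap is at most $2\Gamma$ at the start of every epoch. Summing over the epochs shows that a uniformly random iterate has expected squared gradient norm at most $\epsilon^2$. The number of rounds is as claimed.

**Lower bound.** Put $a=c\sqrt{NM}$ and $n=\lfloor c_1\gamma a^2/M\rfloor\le\gamma N$. Suppose first that $n\ge1$. Use (5) with $k=1$ and
$$\nu_i(\mathbf u)=-a\sum_b\beta(\mathbf u-\mathbf p_{b1})\langle\zeta_{ib},\mathbf u-\mathbf p_{b1}\rangle .$$
When all $\|\zeta_{ib}\|\le4$, the clients are $C(1+a)$-smooth and have heterogeneity at most $Ca$. Scaling with this smoothness constant allows $B=\lfloor c\kappa/(1+a)\rfloor$ blocks.

Say that a round visits block $b$ if either query visits its entry. The contribution of that entry to both answers is a known function of the single vector
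$$Y=\theta_{b1}+\frac aM\sum_{i\in\mathcal S}\zeta_{ib}.$$
The proof of Lemma 5 applies to this record, with $\delta_r=\theta_{b1}$. The proof of Lemma 3 applies with at most $2T$ visits and $2T+1$ queries. If $B\ge1$, we obtain
$$T^*_{\rm two}>Bn/80\ge c\gamma\kappa\sqrt{N/M}.$$

For the additive term, take
$$f_i(\mathbf w)=\frac L2\|\mathbf w\|^2+\lambda\langle\theta+a\zeta_{i1},\mathbf w\rangle,$$
with $\theta$ uniform in $\mathcal C$. Each round reveals only one vector of the form $Y$. An output with $\|\nabla f(\hat{\mathbf w})\|\le2\epsilon$ has $\|-L\hat{\mathbf w}/\lambda-\theta\|\le1/10$. By the divergence calculation in Lemma 5, this has probability at most $1/40$ after fewer than $n/4$ rounds. Hence $T^*_{\rm two}\ge c\gamma N$. This also covers the case $B=0$, where $\kappa\sqrt{N/M}\le CN$.

Finally, if $n=0$, then $\gamma N\le C$ and the claimed bound is $\mathcal O(\kappa)$. It follows from the first construction with $a=0$ and $n=1$, for which (7) alone bounds $\mathbb P(\mathcal H_e)$. ∎
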